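\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\title{A Dichotomy for the Discrete Sell or Hold Problem with Constraints on Asset Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which constraints on asset values make the discrete sell or hold problem (DSHP) easy. A constraint is a fixed finite family of finite sets, and each asset takes all its values in one of these sets. We classify all such constraints. Either a greedy rule earns the hindsight optimum on every price path, or DSHP with the number of stages in the input is PSPACE-complete, even when all prices are mutually independent. In the second case the optimal revenue has no fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{PSPACE}$. This already happens when every asset has values in $\{0,1\}$ or in $\{0,2\}$. For each fixed number of stages, we also determine which constraints are polynomial-time solvable and which are NP-hard under independent prices.
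\end{abstract}

\section{Introduction}

A manager who has to sell part of a portfolio before a deadline must decide which assets to sell and when to sell them. An early sale secures a known price, but it uses up a sale that could have gone to a better asset later. He, Ahmed and Nemhauser \cite{H12} modeled this with two stages and a list of second-stage scenarios, and proved that the resulting problem, the {\it discrete sell or hold problem (DSHP)}, is NP-hard. Recently, Zhou {\it et al.} \cite{Z26} gave an efficient polynomial-time approximation scheme for that model, and ruled out a fully polynomial one (FPTAS) unless $\mathrm{P}=\mathrm{NP}$.

Motivated by the binomial tree model, Du \cite{D14} restricted the values that an asset can take. He showed that two values make DSHP easy and that three values make it NP-hard. Each result uses something besides the number of values. The algorithm needs all assets to share the {\it same} two values. The reduction stores a graph in the {\it correlation} between the assets. This raises a natural question. Exactly which constraints on values make DSHP easy, and does the hardness survive when the prices have no correlation at all?

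We answer this question for every finite family of finite value sets. What matters is whether an asset can stand at a value from which it may fall, while another asset may finish on either side of that value. We call this a {\it dilemma}. Without a dilemma, a rule that ignores all probabilities is as good as knowing the future. With a dilemma, and with the number of stages in the input, DSHP is PSPACE-complete even if the prices are independent across assets and across stages. Three stages already make it NP-hard. Two stages with independent prices are the one exception: there, the boundary lies between two and three values per asset.

With independent prices, DSHP is closely related to Bayesian online selection in a laminar matroid of depth two. Anari {\it et al.} \cite{A19} gave a polynomial-time approximation scheme for every constant depth. DeHaan and Pashkovich \cite{DP24} gave one for arbitrary depth under left-to-right arrivals. They also report a question of Gupta, who asked whether the best online policy can be matched efficiently in graphic and in laminar matroids, and they answer it for graphic matroids by proving PSPACE-hardness of approximation within a constant. We know of no earlier hardness result for the laminar case. Our reduction shows that the scheme of \cite{A19} cannot be made fully polynomial unless $\mathrm{P}=\mathrm{PSPACE}$.

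Two ideas in our proofs come from earlier work. Letting a policy play a stochastic formula, and paying it afterwards through rare offers, follows Papadimitriou {\it et al.} \cite{P21} and \cite{DP24}. Encoding a subset sum in the expected minimum of independent three-valued variables goes back to Eppstein and Lueker \cite{EL02}. In \cite{P21,DP24}, the formula is stored in the graph that defines feasibility. DSHP has no such graph, since the assets interact only through the number of sales. We store the formula in the {\it order} in which independent offers of two sizes arrive.

Section \ref{sec:f} defines the problem and states the classification. Section \ref{sec:c} treats the cases of no dilemma, two values and three values. Section \ref{sec:a} proves PSPACE-hardness of approximation for every dilemma, and Section \ref{sec:final} concludes.

\section{The Problem Formulation}\label{sec:f}

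There are $n$ assets and $T\ge2$ stages. Asset $i$ has a random value $f_{it}\ge0$ at stage $t$, and the values at stage $1$ are constants. At each stage the manager sees the current values and sells any set of unsold assets. Exactly $k$ assets must be sold by the end of stage $T$, where $1\le k\le n$. We call each of the sales not yet made a {\it slot}. Let $\OPT$ be the largest expected revenue of a policy. It suffices to consider deterministic policies. The decision problem asks whether $\OPT$ is at least a given rational number.

We use two input models. In the {\it scenario model} of \cite{H12,D14}, $T=2$ and the possible second-stage vectors are listed with their probabilities. In the {\it independent model}, all the $f_{it}$ are mutually independent and the distribution of each one is listed. Probabilities are rational numbers written in binary.

\begin{definition}
A value constraint $\Gamma$ is a finite nonempty family of finite nonempty sets of nonnegative rationals. In DSHP$(\Gamma)$, each asset $i$ comes with a set $W_i\in\Gamma$ that contains all its values. We say that $\Gamma$ has a dilemma if there are $W,W'\in\Gamma$, possibly equal, and $b\in W$ such that
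\[
\min W<b\qquad\text{and}\qquad \min W'<b<\max W'.
\]
\end{definition}

For example, $\{\{0,2\},\{1,2\},\{2,3\},\{1\}\}$ has no dilemma, while $\{\{0,1\},\{0,2\}\}$ has one. Any set with at least three elements gives a dilemma by itself.

\begin{theorem}\label{thm:main}
For every fixed value constraint $\Gamma$, the complexity of DSHP$(\Gamma)$ is as follows.
\begin{center}\footnotesize
\begin{tabular}{|l|c|c|c|c|}
\hline
&Scenario&\multicolumn{3}{c|}{Independent model}\\
\cline{3-5}
&model&$T=2$&fixed $T\ge3$&$T$ in the input\\
\hline
no dilemma&P&P&P&P\\
dilemma, all $|W|\le2$&NP-hard&P&NP-hard&PSPACE-complete\\
some $|W|\ge3$&NP-hard&NP-hard&NP-hard&PSPACE-complete\\
\hline
\end{tabular}
\end{center}
In the two PSPACE-complete cases, $\OPT$ has no FPTAS unless $\mathrm{P}=\mathrm{PSPACE}$.
\end{theorem}

Every dilemma can be brought to one normal form. Fix a rational $\theta>1$. A {\it $\theta$-instance} has {\it ordinary} assets, with values in $\{0,1\}$, and {\it premium} assets, with values in $\{0,\theta\}$. An asset is {\it offered} when its value is not zero. The manager makes {\it at most} $k$ sales and sells only offered assets. When we describe such an instance, no offers occur except those we mention.

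\begin{lemma}\label{lem:normal}
If $\Gamma$ has a dilemma, there are rationals $\theta>1$, $\ell\ge0$ and $g>0$ with the following property. Every $\theta$-instance with optimum $\OPT'$ can be turned in polynomial time into an instance of DSHP$(\Gamma)$ with the same input model, the same $T$, $k$ more assets, and $\OPT=k\ell+g\,\OPT'$.
\end{lemma}
\begin{proof}
Take $W,W',b$ from the definition. Put $\ell=\max\{\min W,\min W'\}$, $g=b-\ell$ and $\theta=(\max W'-\ell)/g$. An ordinary asset gets value $b$ when offered and $\min W$ otherwise. A premium asset gets value $\max W'$ when offered and $\min W'$ otherwise. Add $k$ assets of constant value $\ell$.

Subtract $\ell$ from the price of each of the $k$ sales. A sale at an offer then earns $g$ times the offer, and any other sale earns at most zero. Hence $\OPT\le k\ell+g\,\OPT'$. Equality follows by selling the constant assets at stage $T$ in all unused slots.
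\end{proof}

We will also use the following formula. For nonnegative random variables $Y_i$, the expected sum of the $r$ largest is
\begin{equation}\label{eq:top}
\int_0^\infty \E\min\bigl\{r,\,|\{i:Y_i>x\}|\bigr\}\,dx.
\end{equation}
If the $Y_i$ are independent and their finite distributions are listed, this can be computed in polynomial time. The integrand is a step function, and the distribution of each count is obtained by convolution.

\section{DSHP under Different Constraints on Asset Values}\label{sec:c}

\subsection{The Case when There Is No Dilemma}

Write $l_i=\min W_i$ and $u_i=\max W_i$, and call asset $i$ {\it risky} if $l_i<u_i$. If $\Gamma$ has no dilemma, then every $W_i$ has at most two elements, and
\begin{equation}\label{eq:nod}
i\text{ is risky and }u_j>u_i\quad\Longrightarrow\quad l_j\ge u_i.
\end{equation}
Let $M_i=\max_t f_{it}$. The {\it hindsight optimum} is the sum of the $k$ largest $M_i$. No policy can earn more.

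\begin{algorithm}
\caption{A rule for constraints with no dilemma}
\begin{algorithmic}[1]
\STATE Let $\lambda$ be the $k$th largest of $u_1,\dots,u_n$, and let $U=\{i:u_i>\lambda\}$.
\STATE Before stage $T$, sell each risky $i\in U$ as soon as its value is $u_i$.
\STATE Before stage $T$, sell each risky $i$ with $u_i=\lambda$ as soon as its value is $\lambda$, until $k-|U|$ such assets have been sold.
\STATE At stage $T$, fill the remaining slots with the most valuable unsold assets.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:greedy}
If $\Gamma$ has no dilemma, Algorithm 1 earns the hindsight optimum on every price path. If $\Gamma$ has a dilemma, there is a two-stage instance on which no policy does.
\end{proposition}
\begin{proof}
Let $F$ be the set sold before stage $T$. Each $i\in F$ is sold at $M_i=u_i\ge\lambda$, and $|U\cup F|\le k$. Call $i$ {\it missed} if $i\notin F$ and $f_{iT}<M_i$. A missed asset is risky and had value $u_i$ before stage $T$, so $M_i=u_i\le\lambda$. Sort the assets by decreasing $M_i$. Among equal values, put members of $F$ first and missed assets last. It is enough to show that the first $k$ assets include all of $F$ and no missed asset.

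An asset that precedes a member of $F$ either lies in $F$ or has $M_j>\lambda$. So it lies in $U\cup F$, and $F$ is contained in the first $k$ assets.

Now let $i$ be missed. If $u_i<\lambda$, consider the assets $j$ with $u_j\ge\lambda$. There are at least $k$ of them, and they satisfy $M_j\ge l_j\ge M_i$ by (\ref{eq:nod}). If such a $j$ is missed, then $M_j=u_j>M_i$. Thus they all precede $i$. If $u_i=\lambda$, the quota in step 3 was exhausted, so $|U\cup F|=k$. The members of $U\cup F$ are not missed, and by (\ref{eq:nod}) they all have $M_j\ge\lambda$. Again $k$ assets precede $i$.

For the second statement take $k=1$ and two assets. The first has value $b$ and then $\min W$. The second has value $\min W'$, and then either $\min W'$ or $\max W'$ with equal probability. Hindsight requires selling at stage $1$ in the former case and waiting in the latter.
\end{proof}

Without a dilemma, $\OPT$ is therefore the expected hindsight optimum. It is computed directly in the scenario model, and by (\ref{eq:top}) in the independent model.

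\subsection{The Case when Each Asset Has Two Values of Its Own}

\begin{proposition}\label{prop:two}
If every set in $\Gamma$ has at most two elements, DSHP$(\Gamma)$ in the independent model with $T=2$ is solvable in polynomial time.
\end{proposition}
\begin{proof}
Postponing the sale of an asset with $f_{i1}=l_i$ cannot reduce the revenue. So at stage $1$ we need only sell risky assets with $f_{i1}=u_i$. Suppose that two such assets $i,j$ have $W_i=W_j$, that $i$ is sold and $j$ is kept, and that $\Pr[f_{i2}=u_i]\ge\Pr[f_{j2}=u_j]$. Exchanging them preserves the first-stage revenue and makes one of the independent second-stage values stochastically larger. Hence, for each $W\in\Gamma$, we may sell the assets that are least likely to stay high. It remains to try at most $(n+1)^{|\Gamma|}$ choices of how many to sell for each $W$, and to evaluate each choice by (\ref{eq:top}).
\end{proof}

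The next two theorems show that this proposition needs both independence and $T=2$.

\begin{theorem}\label{thm:scen}
If $\Gamma$ has a dilemma, DSHP$(\Gamma)$ is NP-hard in the scenario model.
\end{theorem}
\begin{proof}
We reduce from the problem of deciding whether a graph with $N$ vertices and $m\ge1$ edges has a vertex cover of size $h$, where $1\le h\le N$ \cite{GJ79}. By Lemma \ref{lem:normal}, it suffices to build a $\theta$-instance.

The vertices are ordinary assets, all offered at stage $1$. There is one premium asset, and $k=N-h+1$. There are $m+1$ scenarios, each of probability $q=1/(m+1)$. One offers the premium asset. Each of the others offers the two ends of one edge.

If stage $1$ leaves no slot, the revenue is $k$. If it leaves at least two, the expected revenue is at most $k-2+q\theta+2(1-q)=k+q(\theta-2)$. If it leaves one, a set $D$ of $h$ vertices is unsold, and the expected revenue is $k-1+q\theta+qm'$, where $m'$ is the number of edges that meet $D$. Thus $\OPT\ge k+q(\theta-1)$ if and only if there is a cover of size $h$.
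\end{proof}

For the rest of Section \ref{sec:c}, $O(\delta^j)$ denotes a quantity bounded in absolute value by $\delta^j$ times a fixed polynomial in the number of assets and the largest integer of the construction. The coefficients of the polynomial depend only on $\theta$. Whenever we take $\delta$ small enough, a suitable rational $\delta$ can therefore be computed in polynomial time.

For three stages we reduce from the following problem. Given integers $w_1,\dots,w_N$ and $1\le h\le N$, is there a set $D$ of $h$ indices with $w(D)=\sum_{i\in D}w_i=0$? This problem is NP-hard. Indeed, it is NP-hard to split numbers $s_1,\dots,s_N$ into two parts of equal size and equal sum \cite[SP12]{GJ79}, and we can take $h=N/2$ and $w_i=Ns_i-\sum_js_j$.

The $\theta$-instance has $N$ ordinary assets, two premium assets, and $k=N-h+2$. Fix a rational $q\in(0,1)$ with $q^2\theta>1$.
\begin{itemize}
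\item At stage $1$, every ordinary asset is offered.
\item At stage $2$, the first premium asset is offered with probability $q$, and ordinary asset $i$ with probability $a_i$.
\item At stage $3$, the second premium asset is offered with probability $q$, and ordinary asset $i$ with probability $b_i$.
\end{itemize}
To define $a_i$ and $b_i$, let $Q=1+\max_i|w_i|$ and $K=1+2q-q^2$, and put
\begin{gather*}
\beta_i=Q+w_i,\qquad \gamma_i=3Q-qw_i,\qquad \alpha_i=\gamma_i-\beta_i,\\
\rho_i=(h-1)Q(q-q^2-2)w_i-\tfrac12Kw_i^2,\\
b_i=\delta\beta_i,\qquad c_i=\delta\gamma_i+\delta^2\rho_i,\qquad a_i=\frac{c_i-b_i}{1-b_i}=\delta\alpha_i+O(\delta^2).
\end{gather*}
Since $\alpha_i,\beta_i\ge1$, these are probabilities for small $\delta>0$. Note that $c_i$ is the probability that $i$ is offered at least once after stage $1$.

\begin{theorem}\label{thm:threestage}
If $\Gamma$ has a dilemma, DSHP$(\Gamma)$ is NP-hard in the independent model for every fixed $T\ge3$.
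\end{theorem}
\begin{proof}
We may assume $T=3$, since stages without offers can be appended. Take $\delta$ so small that $\mu=\sum_i(a_i+b_i)<\min\{1,q^2\theta-1\}$.

Let $H$ be the number of premium offers. If stage $1$ leaves $\sigma$ slots, the best expected revenue lies between $R_\sigma$ and $R_\sigma+\mu$, where $R_\sigma=k-\sigma+\theta\,\E\min\{\sigma,H\}$. We have $R_1>R_0$, $R_2-R_1=q^2\theta-1$, and $R_{\sigma+1}=R_\sigma-1$ for $\sigma\ge2$. So an optimal policy leaves two slots, and it leaves a set $D$ of $h$ ordinary assets unsold.

Entering stage $3$ with one or two slots is worth between $q\theta$ and $q\theta+\mu$. Since $q\theta>1$ and $\mu<\min\{1,\theta-1\}$, at stage $2$ the policy accepts exactly one offer of the largest available value, if there is any offer. In particular, each premium asset is sold whenever it is offered.

Let $A_2,A_3\subseteq D$ be the sets offered at stages $2$ and $3$, and let $A=A_2\cup A_3$. Provided that $|A_2|+|A_3|\le2$, the number of ordinary sales after stage $1$ is
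\[
\begin{array}{ll}
0&\text{if both premium assets are offered},\\
|A_3|-\binom{|A_3|}{2}&\text{if only the first is offered},\\
|A|-\binom{|A|}{2}&\text{if only the second is offered},\\
|A|-\binom{|A_2|}{2}&\text{if neither is offered}.
\end{array}
\]
The proviso fails with probability at most $\mu^3$. Write $e_2(x)=\sum_{\{i,j\}\subseteq D}x_ix_j$. The expected number of these sales is then
\begin{equation}\label{eq:sales}
(1-q)\Bigl[\,\sum_{i\in D}(qb_i+c_i)-\delta^2\bigl(qe_2(\beta)+qe_2(\gamma)+(1-q)e_2(\alpha)\bigr)\Bigr]+O(\delta^3).
\end{equation}
If $x_i=u+vw_i$ for all $i$, then
\[
e_2(x)=\binom h2u^2+(h-1)uv\,w(D)+\frac{v^2}2\Bigl(w(D)^2-\sum_{i\in D}w_i^2\Bigr).
\]
Applying this to $\beta$, $\gamma$ and $\alpha$ gives
\[
qe_2(\beta)+qe_2(\gamma)+(1-q)e_2(\alpha)=C+\tfrac12Kw(D)^2+\sum_{i\in D}\rho_i,
\]
where $C$ does not depend on $D$. Also $qb_i+c_i=(q+3)Q\delta+\delta^2\rho_i$. The terms $\rho_i$ cancel in (\ref{eq:sales}), and we obtain
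\[
\OPT=V_0-\tfrac12(1-q)K\delta^2\min_{|D|=h}w(D)^2+O(\delta^3)
\]
for a rational $V_0$ that is computable in polynomial time. Since $K\ge1$, for small enough $\delta$ the minimum is zero if and only if $\OPT\ge V_0-\frac14(1-q)\delta^2$.
\end{proof}

\subsection{The Case when the Assets Share Three Values}\label{sec:three}

The remaining reductions start from stochastic satisfiability \cite{P85}.

\begin{definition}
A stochastic formula with $s$ rounds is a CNF formula $\phi$ with three literal occurrences in each clause. Each of its variables $z_1,\dots,z_\nu$ belongs to one round and is either random or chosen. In each round, the random variables are set by independent fair coins, and then a player sets the chosen variables. Round $1$ has no random variables. The largest probability with which the player can satisfy $\phi$ is denoted $\val(\phi)$.
\end{definition}

We assume that there are at least two variables and at least one clause. We use three known facts.
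\begin{itemize}
\item For $s=1$, deciding whether $\val(\phi)=1$ is 3SAT.
\item For $s=2$, deciding whether $\val(\phi)>\frac12$ is $\mathrm{NP}^{\mathrm{PP}}$-hard. This is the problem E-MAJSAT of \cite{LGM98}.
\item When $s$ is in the input, it is PSPACE-hard to distinguish $\val(\phi)=1$ from $\val(\phi)\le\frac12$. This holds because PSPACE has public-coin interactive proofs with perfect completeness \cite{S92}.
\end{itemize}
In the last two facts, the acceptance condition is put into 3-CNF by adding chosen variables to the last round.

Both reductions begin with the same $s$ stages, which we call the {\it opening}. There is a set $I$ of assets, consisting of the {\it literal assets} $z_j,\bar z_j$ and some {\it auxiliary assets}. Let $R$ be the set of assets $\bar z_j$ for which $z_j$ is random. Each literal asset is offered at value $1$ in the stage numbered by the round of its variable. This offer has probability $\frac12$ for assets in $R$, and is certain for the others. All auxiliary assets are offered at value $1$ in stage $s$. Only offered assets may be sold.

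We regard the coin of a random variable $z_j$ as true exactly when $\bar z_j$ is offered. Let $D\subseteq I$ be the set that is unsold after the opening. We say that $D$ {\it encodes} an assignment if its literal assets are exactly the true literals.

The manager can {\it imitate} any player. To do so, the manager sells the false literal of each variable, which is always offered. At stage $s$ the whole assignment is known, and the manager can keep any desired set of auxiliary assets. Under imitation, $\E|D\cap R|=|R|/2$. The next lemma bounds what can be gained by behaving differently.

\begin{lemma}\label{lem:open}
Let $\Psi$ map the subsets of $I$ to nonnegative integers, and suppose that $\Psi(D)=0$ only if $D$ encodes a satisfying assignment. Then every policy has
\[
\E\bigl[\Psi(D)+|D\cap R|\bigr]\ge |R|/2+1-\val(\phi).
\]
\end{lemma}
\begin{proof}
The policy defines a player, who sets a chosen variable $z_j$ to true exactly when the asset $z_j$ is not sold in its round. Let $X$ be the number of assets in $R$ that are not offered. Then $\E X=|R|/2$ and $X\le|D\cap R|$. Hence $\Psi(D)+|D\cap R|-X$ is a nonnegative integer.

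If this integer is zero, then $D$ encodes a satisfying assignment, and an asset of $R$ lies in $D$ exactly when it was not offered. So the assignment agrees with the coins and with the moves of the player. This event has probability at most $\val(\phi)$.
\end{proof}

Now let all assets have values in $\{V_S,V_M,V_L\}$, where $V_S<V_M<V_L$. After an affine change, these values are $0$, $1$ and $\theta$. Sales at value $0$ can be postponed, and unused slots can be filled at the last stage. So we may again allow at most $k$ sales, all at nonzero values.

The assets are those of $I$, and $k=n-1$, as in the reduction of \cite{D14}. The auxiliary assets are three {\it slack} assets for each clause and one more asset $*$. As in the textbook reduction to subset sum, asset $i$ gets a positive integer weight $w_i$, with one decimal digit for each variable and each clause. Digits that are not mentioned are $0$.
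\begin{itemize}
\item A literal asset has digit $1$ at its variable. Its digit at a clause is the number of times it occurs in that clause.
\item A slack asset has digit $1$ at its clause, and $*$ has digit $1$ at every clause.
\item The target $B$ has digit $1$ at every variable and digit $4$ at every clause.
\end{itemize}
Each column sums to at most $7$, so no carries occur. Let $\Psi(D)=(w(D)-B)^2+[*\in D]$, where brackets denote an indicator. This function satisfies the hypothesis of Lemma \ref{lem:open}. Every satisfying assignment is encoded by a set with $\Psi=0$. Every assignment is encoded by a set with $\Psi=1$, namely one that contains $*$ and the right number of slack assets.

One final stage follows the opening. In it, asset $i$ has value $Y_i$, where
\[
\Pr[Y_i=0]=\delta w_i,\qquad
\Pr[Y_i=\theta]=p_i=\frac{\delta^2\bigl(2Bw_i-w_i^2-[i\in R\cup\{*\}]\bigr)}{2(\theta-1)},
\]
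and $Y_i=1$ otherwise. Since $1\le w_i\le B$, these are probabilities for small $\delta>0$.

\begin{theorem}\label{thm:threeval}
Fix any three rational values $0\le V_S<V_M<V_L$. In the independent model with these values and $k=n-1$, DSHP is NP-hard for $T=2$, $\mathrm{NP}^{\mathrm{PP}}$-hard for every fixed $T\ge3$, and PSPACE-hard when $T$ is in the input.
\end{theorem}
\begin{proof}
Since $k=n-1$, the set $D$ is not empty. At the final stage it is optimal to sell all of $D$ except a least valuable asset. Given $D$, the expected total revenue is therefore
\[
V(D)=n-|D|+\sum_{i\in D}\E Y_i-\E\min_{i\in D}Y_i.
\]
Here $\E Y_i=1-\delta w_i+(\theta-1)p_i$, and
\begin{align*}
\E\min_{i\in D}Y_i&=\prod_{i\in D}(1-\delta w_i)+(\theta-1)\prod_{i\in D}p_i,\\
\prod_{i\in D}(1-\delta w_i)&=1-\delta w(D)+\frac{\delta^2}2\Bigl(w(D)^2-\sum_{i\in D}w_i^2\Bigr)+O(\delta^3).
\end{align*}
Substituting the definition of $p_i$ in the sum of the $\E Y_i$ gives
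\[
V(D)=n-1+\frac{\delta^2}2\bigl(B^2-\Psi(D)-|D\cap R|\bigr)-(\theta-1)\prod_{i\in D}p_i+O(\delta^3).
\]
The product is always nonnegative, and it is $O(\delta^4)$ when $|D|\ge2$. Lemma \ref{lem:open} now gives an upper bound on $\OPT$. Imitating an optimal player gives a matching lower bound, because it leaves $|D|\ge2$ and achieves $\E\Psi(D)=1-\val(\phi)$. Hence
\[
\OPT=n-1+\frac{\delta^2}2\bigl(B^2-|R|/2-1+\val(\phi)\bigr)+O(\delta^3).
\]
Now $\val(\phi)$ is an integer multiple of $2^{-\nu}$. Choose $\delta$ so that the error is smaller than $\delta^22^{-\nu}/8$. Then any threshold for $\val(\phi)$ translates into a threshold for $\OPT$. The instance has $T=s+1$ stages, and empty rounds may be added to $\phi$. The three known facts give the three claims.
\end{proof}

\section{The Hardness of Approximation}\label{sec:a}

The last reduction uses three values of each asset, and its gap is exponentially small. We now give a reduction that works for every dilemma and has an inverse polynomial gap. The idea is that the last slot goes to whichever rare offer comes first. A premium offer wins it only if the ordinary offers before it all fail, and the probability of this is a product over unsold assets. By scheduling the offers, we turn a sum of such products into the number of edges in a graph.

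Let $\phi$ have $\nu$ variables and $m$ clauses. We use the opening of Section \ref{sec:three}, with one auxiliary asset for each occurrence of a literal in a clause. All $N=2\nu+3m$ assets of $I$ are ordinary. Let $G$ be the usual graph on $I$ \cite{GJ79}. It joins $z_j$ to $\bar z_j$, joins the three occurrences in each clause to one another, and joins each occurrence to the literal asset of its negation.

Put $h=\nu+m$. An independent set of size $h$ encodes a satisfying assignment, and every satisfying assignment is encoded by such a set. Let $\Psi(D)$ be the number of edges inside $D$ if $|D|=h$, and let $\Psi(D)=1$ otherwise. Then Lemma \ref{lem:open} applies.

Set $k=N-h+1$, so that the opening leaves $|D|-h+1$ slots. Let $C_1,\dots,C_L$ list all subsets of $I$ with one or two elements, so $L=N(N+1)/2$. The $\theta$-instance continues as follows.
\begin{itemize}
\item The {\it gate} is one stage, in which a premium asset is offered with probability $q=(1+\theta)/(2\theta)$.
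\item The {\it test} consists of blocks $r=1,\dots,L$ of three stages each. First, each asset of $C_r$ is offered with probability $\delta$. Then a new premium asset is offered with probability $\pi_r$. Finally, each asset of $I\setminus C_r$ is offered with probability $\delta$.
\end{itemize}
All offers are independent. Here $\delta=1/(10\theta NL)$, and $\pi_r$ is defined by
\[
y_r=\begin{cases}
0&\text{if $C_r$ is an adjacent pair},\\
1&\text{if $C_r$ is a nonadjacent pair},\\
\deg_G(i)+\delta[i\in R]&\text{if }C_r=\{i\},
\end{cases}
\]
\[
\omega_r=\frac{\delta y_r}{(1-\delta)^{(r-1)h}},\qquad
\pi_r=\frac{\omega_r}{1-\sum_{j<r}\omega_j}.
\]
These rationals have polynomial length. We have $0\le y_r\le N$ and $(1-\delta)^{Lh}\ge1-\delta LN\ge\frac9{10}$. Hence $\sum_r\omega_r\le\frac1{9\theta}$ and $\theta\sum_r\pi_r\le\frac18$. The expected sum of all offers in the test is thus at most $\frac18+NL\delta<\frac14$. By telescoping,
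\begin{equation}\label{eq:tel}
\pi_r\prod_{j<r}(1-\pi_j)=\omega_r.
\end{equation}

Let $V(D)$ be the revenue of an opening that leaves $D$ unsold, plus the best expected revenue from the gate and the test.

\begin{lemma}\label{lem:test}
Let $\eta=(1-q)(\theta-1)\delta^3$. There is a rational $V_0$, computable in polynomial time, such that every $D$ that can be left by the opening satisfies
\[
V(D)\le V_0-\eta\bigl(\Psi(D)+|D\cap R|\bigr),
\]
with equality when $|D|=h$.
\end{lemma}
\begin{proof}
First let $|D|=h$, so that one slot is left. An offer at the gate is accepted, since no offer is larger. During the test it is optimal to accept the first offer made for an unsold asset, since it is worth at least $1$ and waiting is worth less than $\frac14$. Thus
\[
V(D)=k-1+q\theta+(1-q)\bigl(P_1+(\theta-1)P_2\bigr),
\]
where $P_1$ is the probability that the test makes such an offer, and $P_2$ is the probability that the first one is a premium offer.

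Each asset of $D$ has exactly one chance of an offer in each block. So $P_1=1-(1-\delta)^{Lh}\prod_r(1-\pi_r)$, which does not depend on $D$. The premium offer of block $r$ comes first if and only if it occurs, the earlier premium offers do not, and $(r-1)h+|C_r\cap D|$ ordinary chances fail. By (\ref{eq:tel}),
\[
P_2=\sum_r\omega_r(1-\delta)^{(r-1)h+|C_r\cap D|}
=\delta\sum_ry_r\prod_{i\in C_r}\bigl(1-\delta[i\in D]\bigr).
\]
We expand the products. For each $i$, the sum of $y_r$ over the sets $C_r$ that contain $i$ is $N-1+\delta[i\in R]$. The sum of $y_r$ over the pairs $C_r\subseteq D$ is $\binom h2-\Psi(D)$. Therefore
\[
P_2=\delta\Bigl(\sum_ry_r-\delta h(N-1)+\delta^2\binom h2\Bigr)-\delta^3\bigl(\Psi(D)+|D\cap R|\bigr).
\]
This proves the equality and determines $V_0$. It also shows that
\[
V_0\ge k-1+q\theta=k+(\theta-1)/2.
\]

Now let $|D|\ne h$. If no slot is left, then $V(D)=k$. If at least two are left, then $V(D)\le k-2+q\theta+\frac14$. In both cases $V(D)\le V_0-\min\{\frac{\theta-1}2,\frac34\}$. On the other hand,
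\[
\eta\bigl(1+|D\cap R|\bigr)\le\eta N\le(\theta-1)\delta N\le\frac{\theta-1}{10\theta}<\min\Bigl\{\frac{\theta-1}2,\frac34\Bigr\}.
\]
Since $\Psi(D)=1$ here, the inequality follows.
\end{proof}

\begin{theorem}\label{thm:approx}
Suppose that $\Gamma$ has a dilemma, and consider DSHP$(\Gamma)$ in the independent model with $T$ in the input. The decision problem is PSPACE-complete. Moreover, for some $c>0$ depending only on $\Gamma$, it is PSPACE-hard to compute $\OPT$ within relative error $cn^{-5}$.
\end{theorem}
\begin{proof}
If $\val(\phi)=1$, the manager imitates a player who always wins, and keeps an independent set of size $h$. By Lemma \ref{lem:test}, the expected revenue is $V_0-\eta|R|/2$. If $\val(\phi)\le\frac12$, Lemmas \ref{lem:open} and \ref{lem:test} show that every policy earns at most $V_0-\eta|R|/2-\eta/2$.

We apply Lemma \ref{lem:normal} to this instance. With constants depending only on $\Gamma$, the gap is $\Theta(\eta)=\Theta(N^{-9})$, the optimum is $O(N)$, and $n=\Theta(N^2)$. So the relative gap is $\Omega(N^{-10})=\Omega(n^{-5})$. This proves both hardness claims.

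For membership in PSPACE, evaluate the Bellman recursion on pairs (stage, unsold set) depth first. The depth is $T$. At each level we enumerate the value vectors and the sets to sell, reusing space. All intermediate expectations have polynomial length, because the product of the denominators of all listed probabilities and values is a common denominator.
\end{proof}

The same reduction limits policies as well. The revenue is $O(n)$ on every path, so the value of an efficient policy can be estimated to inverse polynomial accuracy by simulation. Hence, if a policy with relative error $\varepsilon$ could be constructed and executed in time polynomial in the input length and $1/\varepsilon$, then $\mathrm{BPP}=\mathrm{PSPACE}$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first row follows from Proposition \ref{prop:greedy} and (\ref{eq:top}). In the other two rows, $\Gamma$ has a dilemma. The first, third and fourth columns are then given by Theorems \ref{thm:scen}, \ref{thm:threestage} and \ref{thm:approx}. The second column is given by Proposition \ref{prop:two} and Theorem \ref{thm:threeval}. An FPTAS run with $\varepsilon=cn^{-5}$ would take polynomial time, so Theorem \ref{thm:approx} also gives the last statement.
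\end{proof}

Finally, we return to Bayesian online selection. There, the elements of a matroid arrive one at a time in a known order, with independent values drawn from known distributions. Each element is accepted or rejected on arrival, and the accepted set must be independent in the matroid. The {\it online optimum} is the largest expected total value of such a policy.

\begin{corollary}
Fix a rational $\theta>1$, and let all values lie in $\{0,1,\theta\}$.
\begin{enumerate}
\item For laminar matroids of depth two, the online optimum has no FPTAS unless $\mathrm{P}=\mathrm{PSPACE}$.
\item Computing the online optimum exactly is PSPACE-hard for the graphic matroid of a cycle in which every edge is tripled.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, take the $\theta$-instance of this section and make each possible offer an element. A set is feasible if it contains at most one offer for each asset and at most $k$ offers in total. This is a laminar matroid of depth two. List the elements stage by stage, and within a stage put the uncertain offers first. Seeing a stage one element at a time cannot increase the optimum, so our upper bound remains valid. The policy used for the lower bound can still be executed. It accepts every offer for an asset in $R$, it sees the coins of a round before deciding on the certain offers, and afterwards it accepts the first feasible offer. Thus the gap is preserved.

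For the second claim, serialize the opening of Theorem \ref{thm:threeval} in the same way. Replace each $Y_i$ by two independent offers. One has value $\theta$ and probability $p_i$. The other has value $1$ and probability $1-\delta w_i/(1-p_i)$. Their maximum has the distribution of $Y_i$. List all these offers of value $\theta$ before those of value $1$. Accepting every feasible offer then earns $\sum_{i\in D}Y_i-\min_{i\in D}Y_i$, which is optimal even in hindsight. So $V(D)$ is unchanged, and the proof of Theorem \ref{thm:threeval} applies. Each asset now has three elements, of which at most one may be accepted, and at most $n-1$ assets may be used. The feasible sets are exactly the forests of a tripled $n$-cycle.
\end{proof}

\section{Conclusion}\label{sec:final}

We classified DSHP under every fixed finite constraint on asset values. If the constraint has no dilemma, a greedy rule matches the hindsight optimum. If it has one, the problem with the number of stages in the input is PSPACE-complete and has no FPTAS unless $\mathrm{P}=\mathrm{PSPACE}$. Neither correlation nor a third value of any single asset is needed for this.

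Several questions remain. Our reductions for independent prices and a fixed number of stages use exponentially small probabilities, so they do not exclude an FPTAS in that setting. All our reductions for independent prices also use distributions that change from stage to stage. It would be interesting to know the complexity when each asset has the same distribution at every stage after the first, or when every uncertain value is decided by a fair coin.

\end{document}
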